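# OVERFITTING BY GROUND STATES IN PARAMETER ESTIMATION FOR PARTIALLY OBSERVED GIBBS DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We ask whether a family of Gibbs distributions over $Z^d$ with finitely many parameters can memorize a noisy image, so that maximum likelihood (ML) over $\mathbb R^m$ fails. The answer depends on two numbers: the entropy $h$ of the observed field, and the least cost $D$ of matching that field to a ground state. If $D>h$, then ML is consistent for the model and for all nearby models. If $D<h$, the model has finite range and the true phase is unique and Bernoulli, then perturbations of arbitrarily small size and arbitrarily fast decay drive the ML estimator to infinity. One parameter suffices for this with the exact likelihood. With the finite-volume likelihood, two are necessary and sufficient. For binary finite-range models, consistency is stable at every noise level if and only if all ground states have zero entropy.

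**1. Introduction.** Consider a Gibbs field $x$ over $Z^d$ whose interaction depends linearly on $\theta\in\mathbb R^m$. When $x$ is observed in a growing window $\Lambda$, the log-likelihood is concave and ML is consistent over all of $\mathbb R^m$ [5]. When only a degraded field $y$ is observed, concavity is lost. Comets and Gidas [6] proved that ML remains consistent over compact parameter sets, whether or not there is a phase transition (see also [21]). For noncompact sets they needed a further hypothesis on the asymptotes of the pressure. They expected that some such hypothesis is unavoidable, and they traced the difficulty to ground random fields. The later consistency theorems known to us use a compact or compactified parameter space [15, 7, 18], or a sieve [14].

In this paper we ask whether *finitely many parameters can memorize the observed image*. If $y$ has law $Q$, the true parameter has likelihood about $e^{-h(Q)|\Lambda|}$, where $h$ is entropy per site. A Gibbs distribution frozen on one configuration $x$ has likelihood $q(y|x)$, where $q$ is the noise kernel. Only configurations resembling ground states can occur in this way, and the best of them gives about $e^{-D(Q)|\Lambda|}$, for a transport cost $D(Q)$. So memorizing would pay when $D(Q)<h(Q)$. It would, however, require $m$ real numbers to single out one of exponentially many configurations through a translation-invariant interaction.

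We show that finite-range interactions cannot do this, and we obtain consistency for them with no hypothesis on the pressure (Theorem 2.1). If $D>h$, consistency survives all small perturbations of the interactions (Theorem 2.2). Our main result is the converse (Theorem 2.3): if $D<h$ and the true phase is unique and Bernoulli, then *every* finite-range model, in every dimension, has arbitrarily small perturbations that memorize. The perturbed models satisfy all the identifiability conditions of [6], so the expectation stated there is correct. For the Ising chain in a field, with true parameter 0, the threshold is crossed when about 1.7% of the pixels are flipped.

Inconsistent ML estimators in specially designed families are classical [2, 9]. The closest earlier result is that of McGoff and Nobel [19]. They fit deterministic dynamical systems by least squares, describe the limit through joinings, and show that positive entropy permits overfitting at large noise. There the hidden trajectory is itself optimized. Here it is integrated out, and only $m$ numbers are optimized. We also borrow three tools: the normalizing sum of Shtarkov [20], concentration for coded processes in the spirit of Marton and Shields [16], and the successive selection of subshifts at low temperature used by Chazottes and Hochman [4] (see also [8]).

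Section 2 gives the framework and the results. Section 3 proves the consistency theorems. Section 4 constructs, inside a ground state, a system of cells whose contents can be rewritten at no cost in energy. Section 5 uses these cells to prove Theorem 2.3. The Appendix treats binary fields and examples.

**2. Notation and main results.**

2.1. *Gibbs distributions.* Let $S$ be a finite set, $\Omega=S^{Z^d}$, and let $\tau^i$ denote the shifts. The window is $\Lambda=\Lambda_N=\{0,\dots,N-1\}^d$, with $N\to\infty$. An *$n$-cube* is a translate of $\Lambda_n$. A *model* is an $m$-tuple $\Phi=(\Phi^1,\dots,\Phi^m)$ of translation-invariant interactions with
$$\|\Phi\|=\sum_{V\ni0}\max_x|\Phi(x(V))|<\infty .$$
Let $U_{\Lambda,z}(x)\in\mathbb R^m$ be the sum of $\Phi$ over the sets meeting $\Lambda$, with boundary condition $z$. For the free boundary condition, which we include among the $z$ and omit from the notation, the sum is over $V\subset\Lambda$. Put
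$$\pi_{\Lambda,\theta,z}(x)=e^{\theta\cdot U_{\Lambda,z}(x)}/Z_{\Lambda,z}(\theta),\qquad x\in S^\Lambda .$$
The Gibbs distributions for $\theta\cdot\Phi$ form the set $G(\theta)$, and the stationary ones form $G_s(\theta)$.

For stationary $\mu$, let $h(\mu)\ge0$ be the entropy per site, which is affine and upper semicontinuous. Let
$$A_\Phi(x)=\sum_{V\ni0}\frac{\Phi(x(V))}{|V|},\qquad e(\mu)=\int A_\Phi\,d\mu,\qquad M(u)=\max_\mu u\cdot e(\mu).$$
A *ground state* is a stationary $\nu$ with $u\cdot e(\nu)=M(u)$ for some unit vector $u$. For a pattern $x$ on $\Lambda$, let $R_x$ be the stationary empirical field of its periodic extension. We use the following standard facts [12, Chapters 15 and 16].

(F1) Uniformly in $x$, $z$, stationary $\mu$ and unit $u$, the quantities
$$U_{\Lambda,z}(x)-U_\Lambda(x),\quad U_\Lambda(x)-|\Lambda|e(R_x),\quad \int U_\Lambda\,d\mu-|\Lambda|e(\mu),\quad \max_xu\cdot U_\Lambda(x)-|\Lambda|M(u)$$
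are $o(|\Lambda|)$. Hence, uniformly for bounded $\theta$, the $\pi_{\Lambda,\theta,z}$ and the marginals of the elements of $G(\theta)$ agree up to factors $e^{o(|\Lambda|)}$.

(F2) Locally uniformly in $\theta$, $|\Lambda|^{-1}\log Z_{\Lambda,z}(\theta)$ tends to $p(\theta)=\max_\mu\{\theta\cdot e(\mu)+h(\mu)\}$. The set of maximizers is $G_s(\theta)$.

We always assume that $\Phi$ is *nondegenerate*: $u\cdot e$ is nonconstant for every $u\ne0$. This is an open condition. It makes the sets $G(\theta)$ disjoint, since a common element of $G(\theta)$ and $G(\theta')$ forces $(\theta-\theta')\cdot U_{\Lambda,z}(x)$ to be constant in $x$. By (F2), $p$ is then strictly convex.

2.2. *The observed process.* Given $x$, the $y_i$ are independent with laws $q(\cdot|x_i)$ on a finite set $T$. We assume that $q>0$ and that the vectors $q(\cdot|a)$, $a\in S$, are linearly independent. Inverting $q$ site by site, we find for every local function $f$ a local function $\tilde f$ with
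$$\mathbb E[\tilde f(y)\,|\,x]=f(x).\tag{2.1}$$
The images of $\pi_{\Lambda,\theta,z}$, $G(\theta)$ and $G_s(\theta)$ under the noise are denoted by $P_{\Lambda,\theta,z}$, $K(\theta)$ and $K_s(\theta)$. We need two large deviation estimates ([6, Proposition 3.2] and [10]).

(F3) Under any element of $K(\theta)$, the probability that $R_y$ lies outside a given neighborhood of $K_s(\theta)$ is exponentially small in $|\Lambda|$. Also, for $\gamma>0$, every stationary $Q$ has a neighborhood that contains $R_y$ for at most $e^{(h(Q)+\gamma)|\Lambda|}$ patterns $y$, once $N$ is large.

Define the *cost* $\psi(a,b)=-\log q(b|a)$. For patterns put $\psi(x,y)=\sum_i\psi(x_i,y_i)$, so that $q(y|x)=e^{-\psi(x,y)}$. For stationary $Q$, let
$$D(Q)=\min_\lambda\int\psi(x_0,y_0)\,d\lambda,\tag{2.2}$$
where $\lambda$ runs over the compact set of stationary laws of $(x,y)$ whose $y$-marginal is $Q$ and whose $x$-marginal $\nu$ is a ground state. Every such $\lambda$ satisfies
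$$h(Q)\le h(\lambda)\le h(\nu)+\int\psi\,d\lambda .\tag{2.3}$$

2.3. *Log-likelihood functions.* As in [6], we consider a *finite-volume* and an *exact* likelihood:
$$l_{\Lambda,z}(y,\theta)=-\frac1{|\Lambda|}\log P_{\Lambda,\theta,z}(y(\Lambda)),\qquad \tilde l_\Lambda(y,\theta)=-\frac1{|\Lambda|}\log P_\theta(y(\Lambda)).$$
In the first, $z$ may depend on $\Lambda$ but not on $\theta$ or $y$. In the second, $P_\theta\in K_s(\theta)$ is an arbitrary selection. Let $l$ be either function.

We say that ML is *consistent at* $\theta_0$ if for each $\varepsilon>0$ there is $c>0$ such that, for all $P\in K(\theta_0)$ and large $N$,
$$P\Big\{\inf_{|\theta-\theta_0|\ge\varepsilon}l(y,\theta)\le l(y,\theta_0)+c\Big\}\le e^{-c|\Lambda|}.$$
We say that ML *diverges at* $\theta_0$ if there is $c>0$ such that, for all $P\in K(\theta_0)$ and $A<\infty$,
$$\inf_{\theta\in\mathbb R^m}l(y,\theta)\le\inf_{|\theta|\le A}l(y,\theta)-c\qquad\text{eventually, }P\text{-a.s.}$$
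An estimator that minimizes $l$ up to $o(1)$ tends a.s. to $\theta_0$ in the first case, and to infinity in the second.

2.4. *Main results.*

THEOREM 2.1. *ML is consistent at every $\theta_0\in\mathbb R^m$ in each of the following cases:*

(i) *all the $\Phi^j$ have finite range, and either likelihood is used;*

(ii) *at most one $\Phi^j$ has infinite range, and the finite-volume likelihood is used.*

THEOREM 2.2. *Suppose that $D(Q)>h(Q)$ for all $Q\in K_s(\theta_0)$. Then for all $(\Phi',\theta_0')$ sufficiently close to $(\Phi,\theta_0)$, ML in the model $\Phi'$ is consistent at $\theta_0'$, for either likelihood.*

Call $\theta_0$ *regular* if $G_s(\theta_0)$ has one element, and this element is a factor of an i.i.d. field. Given positive numbers $\varepsilon_n$, call $\Phi'$ an *$(\varepsilon_n)$-perturbation* of $\Phi$ if $\Phi'-\Phi$ vanishes except on cubes and is bounded by $\varepsilon_n$ on $n$-cubes.

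THEOREM 2.3. *Let $\Phi$ have finite range, let $\theta_0$ be regular with $K_s(\theta_0)=\{Q\}$, and suppose that $D(Q)<h(Q)$. Let $(\varepsilon_n)$ be any positive sequence. In each of the following cases there is an $(\varepsilon_n)$-perturbation of $\Phi$ in which ML diverges at every point of a neighborhood of $\theta_0$:*

(i) *$m\ge2$, and the finite-volume likelihood with free boundary condition is used;*

(ii) *$m\ge1$, and the exact likelihood is used, with any selection.*

COROLLARY 2.1. *Let $\Phi$ have finite range, let $S=T=\{-1,1\}$, and let the noise flip each pixel with probability $\alpha\in(0,\frac12)$.*

(i) *If all ground states have zero entropy, then Theorem 2.2 applies for every $\alpha$ and every $\theta_0$.*

(ii) *Otherwise there is $\alpha_0<\frac12$ such that Theorem 2.3 applies for every $\alpha>\alpha_0$ and every regular $\theta_0$.*

REMARKS.

1. The hypothesis of Corollary 2.1(i) is a form of the third law of thermodynamics; see [1].

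2. The value $\theta_0=0$ is always regular. So is every value for a finite-range model with $d=1$ [11], and every value in the uniqueness region of the Ising ferromagnet [3].

3. On compact parameter sets the two likelihoods differ by $o(1)$. Nevertheless, Theorems 2.1(ii) and 2.3(ii) give one-parameter models in which the finite-volume estimator is consistent and the exact one diverges. Such models exist for every $\alpha\in(0,\frac12)$ (see the Appendix).

4. For the Ising chain with unknown coupling and field, at $\theta_0=0$, Theorem 2.2 applies for $\alpha<\alpha_c$ and Theorem 2.3 for $\alpha>\alpha_c$. Here $\alpha_c=0.0170\ldots$ solves $\alpha(1-\alpha)^5=1/64$. The pressure condition (2.21) of [6] fails for this model, so even here Theorem 2.1 is not covered by [6]. Both statements are proved in the Appendix.

5. We do not decide the case $D=h$, nor whether regularity can be dropped from Theorem 2.3. Our perturbations are many-body interactions, and we do not know whether pair interactions suffice.

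**3. A uniform test and proofs of Theorems 2.1 and 2.2.** Fix $\theta_0$ and $\varepsilon>0$.

LEMMA 3.1. *There is $c>0$ such that for large $N$ there are sets $\mathscr X\subset S^\Lambda$ and $\mathscr Y\subset T^\Lambda$ with the following properties, for all $z$:*

(i) $\pi_{\Lambda,\theta,z}(x)\le e^{-c|\Lambda|}\pi_{\Lambda,\theta_0}(x)$ *for $x\in\mathscr X$ and $|\theta-\theta_0|\ge\varepsilon$;*

(ii) $q(\mathscr Y|x)\le e^{-c|\Lambda|}$ *for $x\notin\mathscr X$;*

(iii) $P_{\Lambda,\theta_0,z}(\mathscr Y)\ge1-e^{-c|\Lambda|}$.

PROOF. Let $C$ be the subdifferential of $p$ at $\theta_0$. By strict convexity and compactness, there is $\gamma>0$ with
$$p(\theta)-p(\theta_0)-(\theta-\theta_0)\cdot v\ge6\gamma\varepsilon\qquad(v\in C,\ |\theta-\theta_0|=\varepsilon).$$
Let $\mathscr X=\{x:\operatorname{dist}(U_\Lambda(x)/|\Lambda|,C)\le3\gamma\}$. For $x\in\mathscr X$, the function
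$$\theta\mapsto|\Lambda|^{-1}\log\big(\pi_{\Lambda,\theta,z}(x)/\pi_{\Lambda,\theta_0,z}(x)\big)$$
vanishes at $\theta_0$ and is at most $-3\gamma\varepsilon+o(1)$ on the sphere $|\theta-\theta_0|=\varepsilon$. By concavity the same bound holds outside the sphere. With (F1), this gives (i).

Choose a local $f$ uniformly within $\gamma/4$ of $A_\Phi$. Let $\tilde U(y)$ be the sum of those translates of $\tilde f$ that depend only on $y(\Lambda)$. By (2.1) and the bounded differences inequality [17], given any $x$, we have $|\tilde U(y)-U_\Lambda(x)|\le\gamma|\Lambda|$ except with exponentially small probability. Thus (ii) holds for
$$\mathscr Y=\{y:\operatorname{dist}(\tilde U(y)/|\Lambda|,C)\le2\gamma\}.$$

For (iii), it remains to show that $\operatorname{dist}(U_\Lambda/|\Lambda|,C)>\gamma$ is exponentially unlikely at $\theta_0$. On this event, $u\cdot U_\Lambda/|\Lambda|\ge\max_{v\in C}u\cdot v+\gamma/2$ for some $u$ in a fixed finite net of unit vectors. For each $u$ and $t>0$, this has probability at most
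$$\exp\Big\{|\Lambda|\Big[p(\theta_0+tu)-p(\theta_0)-t\max_{v\in C}u\cdot v-t\gamma/2+o(1)\Big]\Big\}.$$
The maximum is the directional derivative of $p$, so the exponent is negative for small $t$. □

REMARK. By (i) and (ii), $P_\theta(\mathscr Y)\le2e^{-c|\Lambda|}$ for all $P_\theta\in K(\theta)$ with $|\theta-\theta_0|\ge\varepsilon$. By (iii), these laws stay away from $K(\theta_0)$ in the weak topology, and the relative entropy per site of $P_{\theta_0}$ with respect to each of them is at least $c$. So every model considered here satisfies the identifiability conditions (2.16), (2.19) and (2.22) of [6].

For a set $I$ of pairs $(\theta,z)$, define the Shtarkov sum
$$\Sigma(I)=\sum_{x\in S^\Lambda}\sup_{(\theta,z)\in I}\pi_{\Lambda,\theta,z}(x).$$

LEMMA 3.2. *We have $\Sigma(I)\le e^{o(|\Lambda|)}$ in each of the following cases:*

(i) *$|\theta|\le A$ and $z$ is arbitrary;*

(ii) *$\Phi$ has finite range, and $\theta$ and $z$ are arbitrary;*

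(iii) *$\Phi^1,\dots,\Phi^{m-1}$ have finite range, $\theta$ is arbitrary and $z$ is fixed.*

PROOF. For (i), use (F1) and a grid of mesh $1/|\Lambda|$ in $\theta$.

In case (ii), only $e^{O(N^{d-1})}$ boundary conditions are distinguishable. For each of them, $U_{\Lambda,z}$ is determined by finitely many pattern counts, so it has polynomially many level sets. On a level set of size $n$, each point has probability at most $1/n$ for all $\theta$. Each level set therefore contributes at most 1.

In case (iii), order each of the polynomially many level sets of $(U^1_{\Lambda,z},\dots,U^{m-1}_{\Lambda,z})$ by $U^m_{\Lambda,z}$. If the last coordinate of $\theta$ is nonnegative, the $j$th point from the top has probability at most $1/j$. Otherwise the same holds from the bottom. Each level set contributes at most $2(1+|\Lambda|\log|S|)$. □

PROPOSITION 3.1. *If $\Sigma(I)\le e^{o(|\Lambda|)}$, there is $c'>0$ such that, except with exponentially small probability under any $P\in K(\theta_0)$,*
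$$\sup\{P_{\Lambda,\theta,z}(y):(\theta,z)\in I,\ |\theta-\theta_0|\ge\varepsilon\}\le e^{-c'|\Lambda|}P_{\Lambda,\theta_0}(y).$$

PROOF. By Lemma 3.1(i), the supremum is at most $e^{-c|\Lambda|}P_{\Lambda,\theta_0}(y)+r(y)$, where
$$r(y)=\sum_{x\notin\mathscr X}q(y|x)\sup_I\pi_{\Lambda,\theta,z}(x).$$
By Lemma 3.1(ii),
$$P_{\Lambda,\theta_0}\{y\in\mathscr Y:r(y)\ge e^{-c|\Lambda|/2}P_{\Lambda,\theta_0}(y)\}\le e^{c|\Lambda|/2}\sum_{y\in\mathscr Y}r(y)\le\Sigma(I)e^{-c|\Lambda|/2}.\tag{3.1}$$
Lemma 3.1(iii) and (F1) finish the proof. □

PROOF OF THEOREM 2.1. Combine Proposition 3.1 with Lemma 3.2(ii) and (iii). For the exact likelihood, note that the marginal of $P_\theta$ on $\Lambda$ is a mixture over $z$ of the $P_{\Lambda,\theta,z}$. □

PROOF OF THEOREM 2.2. We first show that the hypothesis is open. Suppose that it fails along a sequence $(\Phi_n,\theta_n)\to(\Phi,\theta_0)$, at laws $Q_n$. Pass to a subsequence along which the underlying Gibbs distributions, the optimal joint laws in (2.2) and their directions $u$ converge. The limit $Q$ of $Q_n$ lies in $K_s(\theta_0)$ by (F2), and the limiting joint law is allowed in (2.2). Hence $D(Q)\le\limsup h(Q_n)\le h(Q)$, a contradiction. It therefore suffices to treat $(\Phi,\theta_0)$ itself.

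Let $\mathscr G(\zeta)$ be the set of $x\in S^\Lambda$ with $u\cdot U_\Lambda(x)\ge(M(u)-\zeta)|\Lambda|$ for some unit $u$. For $Q\in K_s(\theta_0)$ put $\gamma=(D(Q)-h(Q))/3$. There are $\zeta>0$ and a neighborhood $\mathscr N$ of $Q$ such that, for large $N$,
$$\psi(x,y)\ge(D(Q)-\gamma)|\Lambda|\qquad(x\in\mathscr G(\zeta),\ R_y\in\mathscr N).$$
Otherwise a limit of joint empirical fields would contradict (2.2). By (F3), after shrinking $\mathscr N$,
$$\sum_{y:R_y\in\mathscr N}\ \max_{x\in\mathscr G(\zeta)}q(y|x)\le e^{-\gamma|\Lambda|}.$$
Cover $K_s(\theta_0)$ by finitely many such neighborhoods, with union $\mathscr N^*$, and take the least $\zeta$.

By (F1), if $|\theta|\ge A$ and $x\notin\mathscr G(\zeta)$, then $\pi_{\Lambda,\theta,z}(x)\le e^{-A\zeta|\Lambda|/2}$ for large $N$. Consequently
$$\sup_{|\theta|\ge A,\,z}P_{\Lambda,\theta,z}(y)\le\max_{x\in\mathscr G(\zeta)}q(y|x)+|S|^{|\Lambda|}e^{-A\zeta|\Lambda|/2}.$$
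For large $A$, the sum of the right side over $\{y:R_y\in\mathscr N^*\}$ is exponentially small. The first inequality in (3.1), applied to this supremum, together with (F3), disposes of $|\theta|\ge A$. Proposition 3.1 and Lemma 3.2(i) handle $|\theta|\le A$. □

**4. Refillable cells in a ground state.** In this section and the next, the hypotheses of Theorem 2.3 are in force, and $D=D(Q)$. The law $Q$ is a factor of an i.i.d. field, hence ergodic. By ergodic decomposition, (2.2) has an ergodic minimizer $\lambda$. Its $x$-marginal $\nu$ is a ground state in some direction $u$, and $h(\nu)>0$ by (2.3). Let $\bar\psi=\max(1,\max\psi)$. Fix $0<\delta<3^{-d}/10$ so small that
$$D_\delta:=D+10\bar\psi\delta<h(Q).$$

PROPOSITION 4.1. *There exist an integer $L$, disjoint subsets of $S^{\Lambda_L}$ called classes, and a local function $\chi:\Omega\to\{0,1\}$ as follows. Each class has four reserved members and at least one unreserved member. Call $i+\Lambda_L$ a cell of $x$, with base $i$, if $\chi(\tau^ix)=1$. Then:*

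(i) *The cells of any $x$ are disjoint, and the content of each belongs to a class. Refilling, that is, replacing the contents of any cells by members of the same classes, does not change the set of cells. It does not change $U_\Lambda(x)$ if the refilled cells lie in $\Lambda$.*

(ii) $L^d\int\chi\,d\nu\ge1-\delta$.

(iii) *Call a site bad for $y$ if it lies in an $L$-cube $B$ such that some class has no unreserved member $w$ with $\psi(w,y(B))\le(D+\delta)L^d$. Then $Q\{0\text{ is bad}\}\le\delta$.*

PROOF. *Step 1: concentration.* Put $\delta_1=\delta/(4+2^{d+2}\bar\psi)$. Write $y$ as a factor of an i.i.d. field, and choose a finite-range factor $\bar y$ of the same field with $\mathbb P(\bar y_0\ne y_0)<\delta_1$. For nonempty $W\subset S^{\Lambda_L}$ put
$$F_W(y)=L^{-d}\min_{w\in W}\psi(w,y(\Lambda_L)).$$
Then $F_W(\bar y)$ depends on $O(L^d)$ independent variables, each of which can change it by $O(L^{-d})$. By [17],
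$$\mathbb P\{|F_W(\bar y)-\mathbb EF_W(\bar y)|>\delta_1\}\le2e^{-\kappa L^d},\tag{4.1}$$
with $\kappa>0$ independent of $L$ and $W$. Let $\kappa'=\frac12\min(\kappa,h(\nu))$.

*Step 2: a sparse marker.* Take $k$ so large that every interacting set fits in a $k$-cube. The indicators of the patterns on $\Lambda_k$ jointly generate the field. By subadditivity of entropy, one of them, $g$, defines a field $(g(\tau^ix))_i$ of positive entropy under $\nu$. This field is ergodic, so it a.s. has no nonzero period.

Since $\nu$ has no atoms, $s=\int g\,d\nu>0$ is as small as we wish when $k$ is large. Fix $k$ so that $2s<\frac12$ and the binary entropy of $2s$ is less than $\kappa'$.

*Step 3: the classes.* Say that two patterns on $\Lambda_L$ have the same *type* if they share the following data: the spins within sup-distance $k$ of the complement, the vector $U_{\Lambda_L}$, and the values of $g$ on all $k$-subcubes. A type is *sparse* if at most $2sL^d$ of those values equal 1. For large $L$ there are at most $e^{\kappa'L^d}$ sparse types.

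In each sparse type reserve four members, or all members if there are fewer than five. If the set $W$ of unreserved members is nonempty, put $m_W=\mathbb EF_W(\bar y)$. The type is declared a class if $m_W\le D+\delta/2$.

Let $\mathscr E$ be the event that
$$|F_W(\tau^jy)-m_W|\le\delta/4$$
for the sets $W$ of all sparse types with at least five members, and all $j$ with $0\in j+\Lambda_L$. By the ergodic theorem, with probability tending to 1, the fields $y$ and $\bar y$ differ at no more than $\delta_1(2L)^d$ sites of $(-L,L)^d$. Together with (4.1) and a union bound, this gives $Q(\mathscr E)\to1$ as $L\to\infty$. On $\mathscr E$ the origin is not bad, which proves (iii).

Under $\lambda$, each of the following has probability tending to 1:

- $y\in\mathscr E$;
- $x(\Lambda_L)$ has sparse type, and $\psi(x(\Lambda_L),y(\Lambda_L))\le(D+\delta/4)L^d$, by the ergodic theorem;
- $x(\Lambda_L)$ is not reserved, by the Shannon–McMillan theorem, since at most $4e^{\kappa'L^d}$ patterns are reserved and $\kappa'<h(\nu)$.

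When all three hold, the type of $x(\Lambda_L)$ has $m_W\le D+\delta/2$. So, for large $L$, the event $C$ that $x(\Lambda_L)$ belongs to a class has $\nu(C)\ge1-\delta/3$. Fix such an $L$, large enough also for (iii).

*Step 4: the cells.* The $g$-field is aperiodic, so the Rokhlin lemma for $Z^d$ [13] gives an event $B_0$ of that field whose translates $\tau^jB_0$, $j\in\Lambda_L$, are disjoint and have total probability at least $1-\delta/3$. Replacing $B_0$ by one of these translates, we may assume that $L^d\nu(B_0\cap C)\ge1-2\delta/3$. Approximate $B_0$ by a local event $B_1$ of the $g$-field, and set
$$B_2=B_1\setminus\bigcup_{0<|j|_\infty<L}\tau^jB_1,\qquad\chi=1_{B_2\cap C}.$$
Since $\nu(B_0\setminus B_2)\le(2L)^d\nu(B_0\triangle B_1)$, a close enough approximation gives (ii).

For every $x$, the cubes $i+\Lambda_L$ with $\tau^ix\in B_2$ are disjoint. A $k$-cube either lies inside one cell or meets cells only in their boundary layers. Refilling therefore preserves the energy and the whole $g$-field. So it preserves the cubes just mentioned. Each of them is either left untouched or is a cell that keeps its class. This proves (i). □

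Call $y\in T^\Lambda$ *typical* if at most $2\delta|\Lambda|$ sites are bad, where only cubes $B\subset\Lambda$ are taken into account. To *fit* a cell to $y$ is to give it an unreserved member of its class of least cost, with ties broken in a fixed way.

LEMMA 4.1. *If $y$ is typical, and cells of $x$ inside $\Lambda$ that are fitted to $y$ cover at least $(1-7\delta)|\Lambda|$ sites, then $\psi(x(\Lambda),y)\le D_\delta|\Lambda|$.*

PROOF. A fitted cell either costs at most $(D+\delta)L^d$ or consists of bad sites. The bad sites and the uncovered sites together cost at most $9\delta\bar\psi|\Lambda|$. □

LEMMA 4.2. *There is $r>0$ with the following property. Let $\|\Phi'-\Phi\|<r$, and let $l'$ be either likelihood for $\Phi'$. If*
$$\inf_{\theta\in\mathbb R^m}l'(y,\theta)\le D_\delta+o(1)\quad\text{uniformly over typical }y,\tag{4.2}$$
*then ML in the model $\Phi'$ diverges at every $\theta_0'$ with $|\theta_0'-\theta_0|<r$.*

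PROOF. Put $5\gamma=h(Q)-D_\delta$. Cut $\Lambda$ into $n$-cubes, discard the interactions between them, and average over the position of the grid. As in [6, (3.7)], this gives
$$l_\Lambda(y,\theta_0)=\int l_{\Lambda_n}(\cdot,\theta_0)\,dR_y+O(1/n+n/N).$$
By (F1), $\int l_{\Lambda_n}(\cdot,\theta_0)\,dQ\to h(Q)$. So by (F3) and Proposition 4.1(iii), there is $c>0$ such that the event
$$\{y\text{ is typical and }l_\Lambda(y,\theta_0)\ge h(Q)-\gamma\}$$
fails with $P_{\Lambda,\theta_0}$-probability at most $e^{-c|\Lambda|}$ for large $N$.

Let $P'$ be any observed law for $(\Phi',\theta_0')$. On $\Lambda$, its density with respect to $P_{\Lambda,\theta_0}$ is at most
$$\exp\{(2\|\theta_0'\cdot\Phi'-\theta_0\cdot\Phi\|+o(1))|\Lambda|\}.$$
For small $r$ this is at most $e^{\min(c/2,\gamma)|\Lambda|}$. By the Borel–Cantelli lemma, $P'$-a.s. for large $N$, the observation is typical and $P'(y(\Lambda))\le e^{-(h(Q)-2\gamma)|\Lambda|}$.

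By Lemma 3.2(i) and Markov's inequality, we also have, $P'$-a.s. for large $N$,
$$\sup_{|\theta|\le A,\,z}P'_{\Lambda,\theta,z}(y(\Lambda))\le e^{\gamma|\Lambda|}P'(y(\Lambda)).$$
Thus $\inf_{|\theta|\le A}l'\ge h(Q)-3\gamma=D_\delta+2\gamma$ eventually. Comparison with (4.2) proves the lemma. □

**5. Proof of Theorem 2.3.** Decreasing the $\varepsilon_n$, we may assume that every $(\varepsilon_n)$-perturbation is nondegenerate and within distance $r$ of $\Phi$. It remains to arrange (4.2). Let $\Gamma\supset\Lambda_L$ be a cube on which $\chi$ depends. We call $i+\Gamma$ the *frame* of the cell with base $i$. In both parts we first add to $u\cdot\Phi$ the interaction $\eta\chi$ on the translates of $\Gamma$, with a fixed $\eta>0$ small enough to use at most half of the allowed bound.

PROOF OF THEOREM 2.3(i). A linear change of parameters alters the bounds $\varepsilon_n$ only by a constant factor, so we may assume that $u=(1,0,\dots,0)$. By the cells of a finite pattern we mean those whose frames lie in its domain. For $x\in S^\Lambda$ put
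$$W^1(x)=U^1_\Lambda(x)+\eta\,\#\{\text{cells of }x\},\qquad W^2(x)=U^2_\Lambda(x).$$
Both are invariant under refilling. Let $x^N$ maximize $W^2$ among the maximizers of $W^1$. By (F1),
$$W^1(x^N)\ge\int W^1d\nu=|\Lambda|\Big(M(u)+\eta\int\chi\,d\nu+o(1)\Big),$$
whereas $U^1_\Lambda\le|\Lambda|(M(u)+o(1))$. So for large $N$ the cells of $x^N$ cover at least $(1-2\delta)|\Lambda|$ sites. In particular, each of the three cubes $[jN/3,(j+1)N/3)^d$, $j=0,1,2$, contains at least a constant times $N^d$ bases.

Name the reserved members of each class *start*, *stop*, 0 and 1. For each large $N$, choose once and for all the following cells of $x^N$:

- one based in the first cube, to be filled with *start*;
- one based in the third cube, to be filled with *stop*;
- $\lfloor\log_2N\rfloor+1$ based in the middle cube, to be filled, in lexicographic order, with the binary digits of $N$.

A *codeword of size $N$* is a refilling of $x^N$ in which these cells are so filled and all other cells have unreserved contents.

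No codeword occurs inside a larger one. Indeed, suppose that $v$ occurs in $w$ on the subcube $\Lambda'$. The start and stop cells of $v$ must be those of $w$, so their frames lie in $\Lambda'$. The bases of the digit cells of $w$ lie coordinatewise between these two bases, so their frames lie in $\Lambda'$ too. Hence $v$ and $w$ spell the same size.

By induction on $N$, assign distinct numbers $t_w>0$ to the codewords of size $N$, so small that:

(a) $2t_w<t_v$ for every codeword $v$ of smaller size;

(b) $x^N$ maximizes $W^1+2t_wW^2$;

(c) $|(t_w^2,t_w)|\le\varepsilon_N/2$.

Complete the definition of $\Phi'$ by adding $(-t_w^2,t_w,0,\dots,0)$ on every cube that shows a codeword $w$.

Fix a codeword $w$ of size $N$, and let $\theta=\beta(1,2t_w,0,\dots,0)$. If $n_v(x)$ counts the occurrences of the codeword $v$ in $x\in S^\Lambda$, then
$$\beta^{-1}\theta\cdot U'_\Lambda(x)=W^1(x)+2t_wW^2(x)+\sum_vn_v(x)\big[t_w^2-(t_v-t_w)^2\big].\tag{5.1}$$
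By (b), the sum of the first two terms is maximal at $x=w$. The last sum equals $t_w^2$ at $x=w$, because $w$ contains no other codeword. It is strictly smaller at every other $x$: codewords of smaller size contribute negatively by (a), larger ones do not fit in $\Lambda$, and at most one of size $N$ occurs.

So $w$ is the unique maximizer of (5.1), and $P'_{\Lambda,\theta}(y)\to q(y|w)$ as $\beta\to\infty$. For typical $y$, take the codeword whose unreserved cells are fitted to $y$. Lemma 4.1 gives (4.2). □

For part (ii) we use only the ray $\theta=\beta u$. Entropy takes over the role of the second interaction, and the typical images are visited one after another as $\beta$ increases.

Let $f_0=u\cdot A_\Phi+\eta\chi$, and let $\mathscr F$ be the compact set of stationary maximizers of $\int f_0\,d\mu$. Ergodic components of its elements lie in it a.s. Comparison with $\nu$ shows that
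$$L^d\int\chi\,d\mu\ge1-\delta\qquad(\mu\in\mathscr F).\tag{5.2}$$

The *skeleton* of $x$ records the positions and classes of its cells and the spins outside them. It is a finite-valued field, locally determined by $x$ and invariant under refilling. A measure is *periodic* if it is invariant under $nZ^d$ for some $n$. The average of its translates is stationary and has the same entropy per site. Call a periodic measure *admissible* if this average lies in $\mathscr F$. By Proposition 4.1(i), admissibility depends only on the law of the skeleton. Densities below are expected spatial densities.

A *rule* $\rho$ assigns to each skeleton a set of *frozen* cells and, for each of them, a member of its class. The assignment must be local and commute with the shifts in some $nZ^d$. A configuration *obeys* $\rho$ if its frozen cells have the assigned contents. Let $X(\rho)$ be the closed set of all translates of such configurations, and put
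$$H(\rho)=\max\{h(\mu):\mu\in\mathscr F,\ \mu(X(\rho))=1\}.$$
The set of such $\mu$ is nonempty: refill a sample of $\nu$ according to $\rho$ and average.

LEMMA 5.1. (i) *Every $\mu\in\mathscr F$ carried by $X(\rho)$ is the average of an admissible measure under which $\rho$ is a.s. obeyed.*

(ii) *Suppose that $\rho'$ freezes every cell frozen by $\rho$, possibly with a different content. Suppose also that the additional frozen cells have positive density under every admissible measure. Then $H(\rho')<H(\rho)$.*

PROOF. (i) Let $n$ be a period of $\rho$, and let $a(x)$ be the number of $j\in\Lambda_n$ for which $\tau^jx$ obeys $\rho$. The function $a$ is shift invariant and positive on $X(\rho)$. Take the measure with density $n^d1\{x\text{ obeys }\rho\}/a(x)$ with respect to $\mu$.

(ii) By (i), some admissible measure obeying $\rho'$ has entropy $H(\rho')$. Let $h_0$ be the entropy of its skeleton. Under this measure, let $s(\rho)$ be the mean per site of $\log(\text{size of the class})$, summed over the cells not frozen by $\rho$, and define $s(\rho')$ likewise. The chain rule gives $H(\rho')\le h_0+s(\rho')$.

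Keep the skeleton, fill the cells frozen by $\rho$ as assigned, and fill all other cells independently and uniformly from their classes. The result is admissible, obeys $\rho$, and has entropy $h_0+s(\rho)$. Since classes have at least five members, $s(\rho)>s(\rho')$. □

The next lemma is a version of the selection argument of [4].

LEMMA 5.2. *Let $X_1\supset X_2\supset\cdots$ be closed shift-invariant sets, each carrying an element of $\mathscr F$. Let $E_j$ be local events and $b_j$ real numbers. Suppose that $\mu(E_j)>b_j$ whenever $\mu$ has maximal entropy among the elements of $\mathscr F$ carried by $X_j$.*

*Then there are integers $n_1<n_2<\cdots$, indicators $\varphi_j$ depending on $x(\Lambda_{n_j})$, and numbers $0<\eta_j\le\varepsilon_{n_j}/2$ and $\beta_j>0$ with the following property. If $f=f_0-\sum_i\eta_i\varphi_i$, then for each $j$, every stationary maximizer of $\beta_j\int f\,d\mu+h(\mu)$ satisfies $\mu(E_j)>b_j$.*

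PROOF. Let $\mathscr F_{j,n}$ consist of those $\mu\in\mathscr F$ under which $x(\Lambda_n)$ is a.s. a pattern of $X_j$. As $n\to\infty$, these compact sets decrease to the set of elements of $\mathscr F$ carried by $X_j$. By upper semicontinuity, limit points of their entropy maximizers maximize entropy on that set. So we can choose $n_j>n_{j-1}$ such that all entropy maximizers on $\mathscr F_{j,n_j}$ satisfy $\mu(E_j)>b_j$.

Let $\varphi_j$ indicate that $x(\Lambda_{n_j})$ is not a pattern of $X_j$. Suppose that $\eta_1,\dots,\eta_j$ have been chosen, and put $f_j=f_0-\sum_{i\le j}\eta_i\varphi_i$. Since the $X_i$ decrease, the maximizers of $\int f_j\,d\mu$ form exactly $\mathscr F_{j,n_j}$.

As $\beta\to\infty$, limit points of maximizers of $\beta\int f_j\,d\mu+h(\mu)$ are entropy maximizers on $\mathscr F_{j,n_j}$. Hence, for some $\beta_j$, all maximizers at $\beta=\beta_j$ satisfy $\mu(E_j)>b_j$. By compactness and upper semicontinuity, this persists when $f_j$ is changed by less than some $r_j>0$ in the uniform norm. Choose the later coefficients so that $\eta_i<2^{-i}r_j$ for all $i>j$. □

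PROOF OF THEOREM 2.3(ii). Take $N_0$ so large that $\sum_{N\ge N_0}N^{-2d}\le\delta$ and $dL\le\delta N_0$. We define rules $\rho_N$ for $N\ge N_0$. The rule $\rho_{N_0}$ freezes nothing.

Given $\rho_N$, call a cell *free* if $\rho_N$ does not freeze it. Partition $Z^d$ periodically into *boxes* of side $N^3$. The *zone* of a box is the lexicographically first $N$-cube in it, if there is one, that contains free cells covering at least $(1-6\delta)N^d$ sites. The first of these cells is the *spare* of the zone. The rule $\rho_{N+1}$ keeps the assignments of $\rho_N$ and also freezes all free cells contained in zones, each with a fixed member of its class.

We claim that
$$\text{under every admissible measure, on average at least half the boxes have a zone.}\tag{5.3}$$
The cells frozen by $\rho_N$ cover a density at most $\sum_{n\ge N_0}n^{-2d}\le\delta$. By (5.2), the sites outside free cells then have density at most $2\delta$. Cut a box without a zone into $N$-cubes. In each, more than $6\delta N^d$ sites lie outside the free cells contained in that cube, and at most $2dLN^{d-1}\le2\delta N^d$ sites lie in cells crossing its boundary. So a fraction at least $4\delta$ of the box lies outside free cells, and (5.3) follows.

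List the typical elements of $T^{\Lambda_N}$ as $y^1,\dots,y^J$, where $J$ depends on $N$. Group the boxes periodically into *superboxes* of side $(2J+2)N^3$. For $1\le j\le J$, let the rule $\rho_{N,j}$ keep the assignments of $\rho_N$ and add the following:

- in each zone, all free cells except the spare are frozen and fitted to the translate of $y^j$;
- in each superbox, the first $j$ spares, or all of them if there are fewer, are frozen with fixed members of their classes.

The frozen sets increase along $\rho_{N,1},\dots,\rho_{N,J},\rho_{N+1}$. By (5.3), a superbox has on average at least $J+1$ spares, so each increase has positive density. Lemma 5.1(ii) gives
$$H(\rho_{N,1})>\cdots>H(\rho_{N,J})>H(\rho_{N+1}).\tag{5.4}$$
Put
$$X_{N,j}=X(\rho_{N,j})\cup\cdots\cup X(\rho_{N,J})\cup X(\rho_{N+1}).$$
All later rules keep the assignments of $\rho_{N+1}$. So these sets decrease in the lexicographic order of $(N,j)$.

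Let $\mu$ have maximal entropy among the elements of $\mathscr F$ carried by $X_{N,j}$. Almost every ergodic component of $\mu$ lies in $\mathscr F$ and is carried by one of the sets in the union. By (5.4), $\mu$ is carried by $X(\rho_{N,j})$. Lemma 5.1(i), (5.3) and Lemma 4.1, applied to each zone, now give
$$\mu(E_{N,j})\ge\frac1{2N^{3d}},\qquad E_{N,j}=\{x:\psi(x(\Lambda_N),y^j)\le D_\delta N^d\}.$$

Apply Lemma 5.2 to the sequence $X_{N,j}$, with $b_{N,j}=1/(3N^{3d})$. Let $\Psi$ be the scalar interaction made of the translates of $\eta\chi$ and of the $-\eta_i\varphi_i$. Then $\Phi'=\Phi+\Psi u$ is an $(\varepsilon_n)$-perturbation, and the mean energy of $u\cdot\Phi'$ is $\int f\,d\mu$. By (F2), at $\theta=\beta_{N,j}u$ every stationary observed law of $\Phi'$ satisfies
$$P'_\theta(y^j)\ge\frac{e^{-D_\delta N^d}}{3N^{3d}}.$$
This is (4.2), and Lemma 4.2 completes the proof. □

## APPENDIX

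Here $S=T=\{-1,1\}$, and the flip probability is $\alpha$. Let $\Delta(Q)$ be the least value of $\lambda\{x_0\ne y_0\}$ over the joint laws in (2.2). Then
$$D(Q)=b(\Delta(Q)),\qquad b(t)=-t\log\alpha-(1-t)\log(1-\alpha),\tag{A.1}$$
and $b$ is increasing. Let $Q_*$ be the law of fair independent signs. This is the observed law at $\theta_0=0$, and $h(Q_*)=\log2$.

PROOF OF COROLLARY 2.1. (i) Suppose that $D(Q)\le h(Q)$ for some $Q\in K_s(\theta_0)$. Let $\lambda$ be optimal in (2.2), with $x$-marginal $\nu$. Since $h(\nu)=0$, equality holds throughout (2.3).

On $\Lambda$, the relative entropy of $\lambda$ with respect to $\nu\otimes q$ equals $|\Lambda|\int\psi\,d\lambda$ minus the conditional entropy of $y(\Lambda)$ given $x(\Lambda)$. It is nonnegative, superadditive over disjoint cubes, and $o(|\Lambda|)$. It therefore vanishes, and $Q$ is the image of $\nu$ under the noise. By (2.1), $\nu\in G_s(\theta_0)$. But a Gibbs distribution has positive entropy, since its single-site conditional probabilities are bounded below. This is a contradiction.

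(ii) Let $\nu$ be a ground state with $h(\nu)>0$. It charges at least $e^{h(\nu)n^d}$ patterns on $\Lambda_n$. A boundary layer thicker than the range and the vector $U_{\Lambda_n}$ together take only $e^{o(n^d)}$ values. So for some $n$, two distinct charged patterns $w,w'$ share both.

Sample $x$ from $\nu$ and $y$ from $Q_*$ independently. In each cube of a fixed grid of $n$-cubes that shows $w$, substitute $w'$ if it is strictly closer to $y$. Averaging over translates yields a stationary joint law whose $x$-marginal has the same mean energy as $\nu$, and whose disagreement probability is below $\frac12$. Thus $\Delta(Q_*)=\frac12-\gamma$, where $\gamma>0$ does not depend on $\alpha$.

Any $Q\in K_s(\theta_0)$ has a stationary coupling with $Q_*$ with disagreement probability $\frac12-\alpha$, obtained by coupling flips of probabilities $\alpha$ and $\frac12$. Composing the couplings gives $\Delta(Q)\le1-\gamma-\alpha$. This is less than $\alpha$ when $\alpha>(1-\gamma)/2$. In that case $D(Q)<b(\alpha)\le h(Q)$, because $b(\alpha)$ is the entropy per site of $y$ given the true hidden field. □

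*The Ising chain.* Write the energy of a bond as $\theta_1x_0x_1+\theta_2(x_0+x_1)/2$. It takes the values $\theta_1+\theta_2$, $\theta_1-\theta_2$ and $-\theta_1$, and each is realized on all bonds of some periodic configuration. So ground states use only maximizing bonds. For $\theta\ne0$ the three values are not all equal, and hence every ergodic ground state avoids $++$ or avoids $--$. Conversely, every stationary law avoiding $--$ is a ground state in the direction of $(-1,2)$, and symmetrically for $++$.

Removing $--$ from a run of $k$ minus signs takes $\lfloor k/2\rfloor$ flips. Therefore
$$\Delta(Q_*)=\sum_{k\ge1}\lfloor k/2\rfloor2^{-k-2}=\tfrac16 .$$
By (A.1), $h(Q_*)-D(Q_*)$ has the sign of $\alpha(1-\alpha)^5-1/64$. This gives the threshold in Remark 4.

Condition (2.21) of [6], with $\Theta=\mathbb R^2$, would make $p(tu)-tM(u)$ converge uniformly on the unit circle as $t\to\infty$. The limit would then be continuous. But the limit is the largest entropy of a ground state in direction $u$, which is positive in the directions of $(-1,\pm2)$ and zero in all others. So that condition fails.

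*The triangular lattice.* Take $m=1$ and the zero-field Ising interaction on $Z^2$ with bonds $(1,0)$, $(0,1)$ and $(1,1)$. Put $x_i=1$, $-1$ or $y_i$ according as $i_1+i_2\equiv0$, $1$ or $2\pmod 3$. Every triangle then has two unequal bonds, so averaging over translates gives a ground state for $u=-1$. Hence $\Delta(Q_*)\le\frac13$. Theorem 2.3(ii) applies at $\theta_0=0$ whenever $\alpha(1-\alpha)^2>\frac18$, that is, for $(3-\sqrt5)/4<\alpha<\frac12$.

*Arbitrarily weak noise.* Take $m=1$, and let $\Phi$ be the indicator of the all-plus pattern on $k$-cubes. Flipping the first site of every all-plus $k$-cube of $y$ produces a ground state for $u=-1$. Thus $\Delta(Q_*)\le2^{-k^d}$. Since $b(0)<\log2$, for each $\alpha\in(0,\frac12)$ Theorem 2.3(ii) applies at $\theta_0=0$ once $k$ is large.

## REFERENCES

[1] Aizenman, M. and Lieb, E. H. (1981). The third law of thermodynamics and the degeneracy of the ground state for lattice systems. *J. Statist. Phys.* **24** 279–297.

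[2] Bahadur, R. R. (1958). Examples of inconsistency of maximum likelihood estimates. *Sankhyā* **20** 207–210.

[3] van den Berg, J. and Steif, J. E. (1999). On the existence and nonexistence of finitary codings for a class of random fields. *Ann. Probab.* **27** 1501–1522.

[4] Chazottes, J.-R. and Hochman, M. (2010). On the zero-temperature limit of Gibbs states. *Comm. Math. Phys.* **297** 265–281.

[5] Comets, F. (1992). On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Statist.* **20** 455–468.

[6] Comets, F. and Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* **2** 142–170.

[7] Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* **39** 474–513.

[8] van Enter, A. C. D. and Ruszel, W. M. (2007). Chaotic temperature dependence at zero temperature. *J. Statist. Phys.* **127** 567–573.

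[9] Ferguson, T. S. (1982). An inconsistent maximum likelihood estimate. *J. Amer. Statist. Assoc.* **77** 831–834.

[10] Föllmer, H. and Orey, S. (1988). Large deviations for the empirical field of a Gibbs measure. *Ann. Probab.* **16** 961–977.

[11] Friedman, N. A. and Ornstein, D. S. (1970). On isomorphism of weak Bernoulli transformations. *Adv. Math.* **5** 365–394.

[12] Georgii, H.-O. (1988). *Gibbs Measures and Phase Transitions*. de Gruyter, Berlin.

[13] Katznelson, Y. and Weiss, B. (1972). Commuting measure-preserving transformations. *Israel J. Math.* **12** 161–173.

[14] Künsch, H., Geman, S. and Kehagias, A. (1995). Hidden Markov random fields. *Ann. Appl. Probab.* **5** 577–602.

[15] Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* **40** 127–143.

[16] Marton, K. and Shields, P. C. (1994). The positive-divergence and blowing-up properties. *Israel J. Math.* **86** 331–348.

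[17] McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics* 148–188. Cambridge Univ. Press.

[18] McGoff, K., Mukherjee, S., Nobel, A. and Pillai, N. (2015). Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.* **43** 1–29.

[19] McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. *Ann. Statist.* **48** 2031–2054.

[20] Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Problems Inform. Transmission* **23** 175–186.

[21] Younes, L. (1989). Parametric inference for imperfectly observed Gibbsian fields. *Probab. Theory Related Fields* **82** 625–645.
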